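# Calibration-Free Online Estimation of Spiked Eigenvalues: A Logarithmic-Mean Law under Exponential Forgetting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A high-dimensional principal component explains too much variance in sample and too little out of sample. We show that the population spike is asymptotically a mean of these two variances, and that the mean depends only on the shape of the memory kernel. The known geometric-mean identity holds for flat windows and for no other kernel. Exponential forgetting gives the logarithmic mean. The law holds for arbitrary noise covariance under $4+\epsilon$ moments, and below the phase transition the mean returns the critical spike. For Gaussian streams tracked by one orthogonal iteration per observation, we prove a central limit theorem for averages over time and nodes. The total sample size may reach $p^{2-\epsilon}$, although each node has memory of order $p$. The variance is explicit, equals that of inversions which know the noise spectrum, and diverges only logarithmically at the transition.

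**MSC2020 subject classifications:** Primary 62H25; secondary 60B20, 62E20

## 1 Introduction

Systems that monitor a common risk factor usually discount old data. Each site keeps an exponentially weighted covariance matrix, follows its leading eigenvectors, and reports a few scalars. Two measures of the strength of a factor come at no extra cost: the variance that the current direction explains in the stored matrix, and the variance that it explains in the next observation. When the memory is comparable to the dimension $p$, the first is inflated and the second is attenuated. Correcting either one requires knowledge of the noise spectrum. We ask whether each can be used to correct the other.

For unweighted samples, the spiked model of Johnstone (2001) is well understood. Outliers separate at the BBP threshold (Baik, Ben Arous and Péché, 2005) and have Gaussian fluctuations above it (Paul, 2007; Bai and Yao, 2008). Out-of-sample variances were studied by Lee, Zou and Wright (2010) and Ledoit and Péché (2011). Theorem 4 of Dey and Lee (2019) answers our question in this case. Rearranged, it says that a supercritical spike is the geometric mean of the two variances, for a general noise spectrum.

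Weighted samples have their own literature. Pafka, Potters and Kondor (2004) computed the spectrum under exponential weights, and Yazdian et al. (2016) built eigenvalue estimators for such weights by contour integration. Outlier locations and overlaps are given by Ding and Yang (2021) and Hong et al. (2023). Tan and Zohren (2020) and Oriol (2024) study shrinkage. To our knowledge, a noise-free relation between the spike and its two variances has not been given for unequal weights.

Yan and Hu (2023) aggregate spike estimates from static local samples, and Dörnemann and Paul (2024) obtain a process limit for the spikes of a growing unweighted sample. Our starting point is the streaming procedure of Yan, Hu, Zhang and Li (2026), who invert the out-of-sample Rayleigh quotient under isotropic noise. They record the geometric-mean identity for flat windows and treat other kernels by a root search. Their global central limit theorem requires the aggregated sample size to be $o(p)$, through their Assumption 14(ii). It therefore stops before the network has averaged as much data as one node remembers.

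We make three contributions. First, we attach a mean to every memory kernel and prove that it recovers the spike whatever the noise spectrum. For exponential forgetting,

$$
\text{spike}\;\approx\;\frac{\text{in-sample variance}-\text{out-of-sample variance}}{\log(\text{in-sample variance})-\log(\text{out-of-sample variance})}.
$$

Second, we prove a conservation law that ties the time averages of the two variances together. It implies that ignorance of the noise costs nothing relative to inverting either average. Third, we prove a central limit theorem for horizons much longer than the memory, with a variance that can be estimated from three running scalars.

Section 2 gives the model and Section 3 the estimator. Section 4 states the results, Section 5 evaluates them in an example, and Section 6 discusses their limits. The appendices contain the proofs.

## 2 Model Setup and Problem Formulation

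Limits are taken as $p\to\infty$ with $k\ge0$ fixed. Positive constants $c,C$ do not depend on $p$, time or node. An event holds with overwhelming probability (w.o.p.) if it fails with probability $O(p^{-D})$ for every $D$. We write $X=O_\prec(y)$ if $|X|\le p^\epsilon y$ w.o.p. for every $\epsilon>0$. Such bounds are uniform in their indices, so they hold simultaneously for polynomially many indices. The operator norm is $\|\cdot\|$.

### 2.1 Weighted Spiked Covariance Model

Let $\Sigma$ have eigenvalues $\ell_1\ge\dots\ge\ell_p\ge0$. The first $k$ are the spikes. The others form the noise spectrum and need not be equal. For deterministic weights $w_i\ge0$ with sum one, put

$$
S=\sum_{i=1}^n w_ix_ix_i^\top,\qquad x_i=\Sigma^{1/2}z_i,\qquad \tau=\max_iw_i .
$$

The eigenpairs of $S$, in decreasing order, are $(\mu_j,u_j)$. A unit vector $u$ has in-sample variance $u^\top Su$ and out-of-sample variance $u^\top\Sigma u$. The latter is estimated by a Rayleigh quotient on fresh data.

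### 2.2 Memory Profiles

The shape of the kernel is recorded by the probability measure

$$
\nu=\sum_iw_i\,\delta_{w_i/\tau}\quad\text{on }(0,1].
$$

Fix $C_0\ge1$. We call a probability measure on $(0,1]$ a *profile* if $\nu([1-s,1])\ge s/C_0$ for all $s\in[0,1]$.

A flat window has profile $\delta_1$. Exponential forgetting at rate $\alpha$, with any constant batch size, has stationary profile $\sum_{i\ge0}\alpha(1-\alpha)^i\delta_{(1-\alpha)^i}$. Its distribution function is within $\alpha$ of that of the **uniform** profile.

## 3 Methodology

For a profile $\nu$ and $0\le b<1$, define

$$
A(b)=\int\frac{\nu(dx)}{1-bx},\qquad B(b)=\int\frac{\nu(dx)}{(1-bx)^2}=A(b)+bA'(b).
$$

Both increase from $1$ to $\infty$. For $\mu\ge r>0$, the *mean of the profile* is

$$
\mathsf M_\nu(\mu,r)=\frac{\mu}{A(b)},\qquad\text{where } B(b)=\frac\mu r. \tag{1}
$$

Otherwise we set $\mathsf M_\nu(\mu,r)=\mu$. The definition involves neither the dimension, the memory length, nor the noise. For the uniform profile, $A(b)=-b^{-1}\log(1-b)$ and $B(b)=1/(1-b)$, so (1) is the logarithmic mean

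$$
\mathsf L(\mu,r)=\frac{\mu-r}{\log\mu-\log r}.
$$

The following procedure keeps the tracking recursion and the correct-then-aggregate order of Yan et al. (2026), and replaces their correction. Time counts observations at the node.

**Algorithm 1 (logarithmic-mean estimation).** Each node uses its own rate $\alpha$ and horizon $T$.

1. Starting from zero, run $S_t=(1-\alpha)S_{t-1}+\alpha x_tx_t^\top$ for $\lceil\alpha^{-1}\log^2p\rceil$ steps, ending at $t=0$. Let $\hat U_0$ hold the top $k$ eigenvectors of $S_0$.
2. For $t=1,\dots,T$, update $S_t$. For each column $\hat u_{t-1,j}$ of $\hat U_{t-1}$, compute
$$\hat\mu_{t,j}=\hat u_{t-1,j}^\top S_t\hat u_{t-1,j},\qquad r_{t,j}=(\hat u_{t-1,j}^\top x_t)^2 .$$
Then set $\hat U_t=\operatorname{QR}(S_t\hat U_{t-1})$.
3. Maintain the time averages $\bar\mu_j$ and $\bar r_j$, and the empirical variance $\hat s_j^2$ of the $\hat\mu_{t,j}$.
4. Send $\hat\ell_j=\mathsf L(\bar\mu_j,\bar r_j)$.

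The server forms $\tilde\ell_j=\sum_a\omega_{a,j}\hat\ell_{a,j}$ over the nodes $a=1,\dots,L$, with nonnegative weights summing to one.

## 4 Theoretical Results

The results concern two time scales.

- Section 4.1 treats a single matrix with a general profile.
- Section 4.2 treats exponential forgetting over many memory lengths and many nodes.

### 4.1 Local Spectral Inference

**Assumption 1.** The measure $\nu$ is a profile, $\ell_1\le C_0$, $p\tau\le C_0$, $\tau\operatorname{tr}\Sigma\ge1/C_0$, and $n\le p^{C_0}$.

**Assumption 2.** The entries $z_{im}$ are independent, with mean zero, variance one, and $\mathbb E|z_{im}|^{4+\epsilon_0}\le C_0$ for some $\epsilon_0>0$.

In particular $\tau\asymp1/p$. For $\lambda>\ell_{k+1}$, let

$$
d(\lambda)=\tau\sum_{m>k}\frac{\ell_m}{\lambda-\ell_m},\qquad d_2(\lambda)=\tau\sum_{m>k}\frac{\ell_m^2}{(\lambda-\ell_m)^2},
$$

and let $b=b(\lambda)$ solve $bA(b)=d(\lambda)$. The spike-location map, the Rayleigh transfer map and the criticality index are

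$$
\Phi(\lambda)=\lambda A(b),\qquad\chi(\lambda)=\frac{\lambda A(b)}{B(b)},\qquad\varrho(\lambda)=\frac{d_2(\lambda)A'(b)}{A(b)^2}.
$$

The noise enters both maps only through $b$, and their ratio determines $b$. Hence

$$
\mathsf M_\nu(\Phi(\lambda),\chi(\lambda))=\lambda. \tag{2}
$$

**Lemma 1 (Critical spike).** Under Assumption 1, $\Phi'=A^2(1-\varrho)/B$, the function $\lambda^2\varrho(\lambda)$ is strictly decreasing, and $\varrho=1$ has a unique root $\lambda^{\rm c}\asymp1$. For bounded $\lambda\ge\lambda^{\rm c}$, we have $c\le b\le1-c$ and $d\asymp d_2\asymp1$.

We write $\Phi^{-1}$ for the inverse of $\Phi$ on $[\lambda^{\rm c},\infty)$. For bounded $\lambda$ separated from $\lambda^{\rm c}$ on this branch, Lemma 1 gives $\varrho\le1-c$ and $\Phi'\ge c$.

**Assumption 3.** The data are Gaussian, $k\ge1$, $\ell_j-\ell_{j+1}\ge1/C_0$ for $j<k$, and $\ell_k\ge\lambda^{\rm c}+1/C_0$.

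**Theorem 1 (Mean law).** Suppose Assumptions 1 and 2 hold.

(i) Let $u$ be any data-dependent unit vector with $u^\top Su=\mu_1-o_{\mathbb P}(1)$, and put $\ell_*=\max(\ell_1,\lambda^{\rm c})$. Then $u^\top Su=\Phi(\ell_*)+o_{\mathbb P}(1)$, $u^\top\Sigma u=\chi(\ell_*)+o_{\mathbb P}(1)$, and

$$
\mathsf M_\nu(u^\top Su,\;u^\top\Sigma u)=\max(\ell_1,\lambda^{\rm c})+o_{\mathbb P}(1).
$$

(ii) Under Assumption 3, $\mathsf M_\nu(\mu_j,u_j^\top\Sigma u_j)=\ell_j+o_{\mathbb P}(1)$ for every $j\le k$.

**Remark 1.** Part (i) needs no eigengap and no delocalization. It shows that the mean is always an asymptotic upper bound for $\|\Sigma\|$. Because it covers all near-maximizers, it survives any $o_{\mathbb P}(1)$ operator-norm perturbation of $S$, such as slow drift. If $\nu$ converges weakly, its limit may be used in (1). Thus $\mathsf L$ applies to exponential forgetting with any constant batch size, provided $\alpha\to0$.

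**Proposition 1 (The family of means).** Let $\mu>r>0$.

(i) $\sqrt{\mu r}\le\mathsf M_\nu(\mu,r)<\mu$, with equality on the left if and only if $\nu=\delta_1$.

(ii) The function $\mathsf M_\nu$ determines $\nu$. In particular, only the uniform profile gives the logarithmic mean.

(iii) If $\nu$ has a convex distribution function on $[0,1]$, then $\mathsf M_\nu\le\mathsf L$. This holds for the continuum profile of every integrable log-concave kernel.

The flat and exponential windows are therefore the two extremes among log-concave kernels.

### 4.2 Aggregation and Asymptotic Inference

From now on $\tau=\alpha$, and all deterministic maps refer to the uniform profile. At a spike $\ell$, with $d=d(\ell)$, they become

$$
b=1-e^{-d},\qquad\Phi=\frac{\ell d}{1-e^{-d}},\qquad\chi=\frac{\ell d}{e^d-1},\qquad\varrho=d_2\,\frac{e^d-1-d}{d^2}. \tag{3}
$$

**Assumption 4.** The nodes run Algorithm 1 on independent i.i.d. streams. Each pair $(\Sigma_a,\alpha_a)$ satisfies Assumptions 1 and 3 with a common $C_0$. The matrices $\Sigma_a$ share the eigenvalues $\ell_1,\dots,\ell_k$. Their eigenvectors and noise spectra may differ.

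Let $\mu_{t,j}$ be the $j$th eigenvalue of $S_t$ at a given node.

**Theorem 2 (Conservation law).** Under Assumption 4, for $1/\alpha\le T\le p^2$ and $j\le k$,

$$
\bar r_j=\chi\bigl(\Phi^{-1}(\bar\mu_j)\bigr)+\bigl(1-b(\ell_j)\bigr)\frac{\mu_{T,j}-\mu_{0,j}}{\alpha T}+O_\prec(p^{-1}). \tag{4}
$$

The boundary term is of order $\sqrt p/T$. For $p\ll T\le p^{2-\epsilon}$, the pair $(\bar\mu_j,\bar r_j)$ thus stays within $o_{\mathbb P}(T^{-1/2})$ of the curve $\lambda\mapsto(\Phi(\lambda),\chi(\lambda))$.

To describe the fluctuation along this curve, define the probability densities

$$
f(s)=\frac{b}{d\,(e^s-b)}\quad(s\ge0),\qquad\kappa(s)=\int_0^\infty f(y)f(y+|s|)\,dy\quad(s\in\mathbb R).
$$

Partial fractions give

$$
\kappa(s)=\frac{d\,e^{-|s|}+\log(1-be^{-|s|})}{d^2(1-e^{-|s|})},\qquad\kappa(0)=\frac{e^d-1-d}{d^2},
$$

so that $\varrho=d_2\kappa(0)$. The long-run variance is

$$
V(\ell,d,\varrho)=2\ell^2\int_{-\infty}^{\infty}\frac{\kappa(s)}{1-\varrho\,\kappa(s)/\kappa(0)}\,ds. \tag{5}
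$$

Write $V_{a,j}$ for its value at node $a$ and spike $\ell_j$.

**Theorem 3 (Long-run asymptotic normality).** Suppose Assumption 4 holds, $\min_aT_a/p\to\infty$, and $\sum_aT_a\le p^{2-\epsilon}$ for some $\epsilon>0$. The number of nodes may grow. For deterministic weights, put $\mathsf v_j^2=\sum_a\omega_{a,j}^2V_{a,j}/T_a$. Then

$$
\bigl((\tilde\ell_j-\ell_j)/\mathsf v_j\bigr)_{j\le k}\ \xrightarrow{d}\ \mathcal N(0,I_k).
$$

If the nodes instead send $\Phi^{-1}(\bar\mu_j)$ or $\chi^{-1}(\bar r_j)$, computed from their true noise spectra, then $\tilde\ell_j$ changes by $o_{\mathbb P}(\mathsf v_j)$.

**Proposition 2 (Price of forgetting).** For $d>0$ and $0<\varrho<1$,

$$
1<\frac{V}{2\ell^2}\le\frac1\varrho\log\frac1{1-\varrho}.
$$

As $\varrho\uparrow1$ with $d$ fixed,

$$
\frac V{2\ell^2}\sim4\Bigl(\frac1d-\frac1{e^d-1}\Bigr)^2\log\frac1{1-\varrho}.
$$

**Remark 2.** The value $2\ell^2$ is the Cramér–Rao bound when the eigenvector is known. Inverting a single eigenvalue $\mu_{t,j}$ has asymptotic variance $2\ell^2\alpha\kappa(0)/(1-\varrho)$, by Lemmas A.4 and B.2. Time averaging turns this pole into a logarithm.

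The variance of Yan et al. (2026) stays finite at the threshold because, on their short horizons, the randomness of the tracked direction is negligible. Theorem 3 shows that this advantage of the Rayleigh statistic over the eigenvalue disappears on long horizons.

**Corollary 1 (Feasible inference).** In Theorem 3, suppose also that $\min_aT_a\ge p^{1+\epsilon}$. At each node and spike, put

$$
\hat d=\log\frac{\bar\mu}{\bar r},\qquad\hat\varrho=1-\frac{(1-e^{-\hat d})^2\,\hat s^2}{2\alpha\bar r^2(e^{\hat d}-1-\hat d)},\qquad\hat V=V(\hat\ell,\hat d,\hat\varrho).
$$

Then $\max_{a,j}|\hat V_{a,j}/V_{a,j}-1|\to0$ in probability, so Theorem 3 holds with estimated standard errors. If $L$ is bounded, it also holds with the weights $\omega_{a,j}\propto T_a/\hat V_{a,j}$.

## 5 Numerical Illustration

We evaluate the limiting formulas; no simulation is involved. Take noise $\sigma^2I$ and write $\ell=\theta+\sigma^2$. The effective aspect ratio is asymptotically $c_{\rm eff}=\alpha p/2$, and $d=2c_{\rm eff}\sigma^2/\theta$.

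Algorithm 1 of Yan et al. (2026), with its closed-form inverse, uses the flat-window map

$$
\frac{\theta(\theta+\sigma^2)}{\theta+c_{\rm eff}\sigma^2}=\frac{\ell}{1+d/2}.
$$

This strictly exceeds the true value $\ell d/(e^d-1)$, so the closed-form inverse has a negative limiting bias under exponential forgetting. The two maps differ by a relative amount of order $d^2$, which is negligible in their simulation design. For $\sigma^2=1$ and $c_{\rm eff}=1$, the threshold is $\lambda^{\rm c}\approx2.329$ and the limits are as follows.

| $\ell$ | $\Phi$ | $\chi$ | Flat-window inverse $+\,\sigma^2$ | Geometric mean | Logarithmic mean | Upper bound on $V/2\ell^2$ |
|---|---|---|---|---|---|---|
| 2.5 | 4.527 | 1.193 | 2.193 | 2.324 | 2.5 | 1.80 |
| 3 | 4.746 | 1.746 | 2.746 | 2.879 | 3 | 1.24 |
| 5 | 6.354 | 3.854 | 4.854 | 4.948 | 5 | 1.04 |

## 6 Discussion

The noise distorts the two variances of a principal component through a single scalar, so observing both removes it. Under exponential forgetting the elimination has a closed form and adds no long-run variance.

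Theorems 2 and 3 are proved for stationary Gaussian streams processed one observation at a time. The restriction to $p^{2-\epsilon}$ observations comes from a remainder of order $1/p$, whose mean we have not computed. Proposition 2 approaches the threshold after $p\to\infty$ and does not describe the critical window.

## Appendix A. Proofs for Section 4.1

Write $W=\operatorname{diag}(w_i)$, let $Z$ have rows $z_i^\top$ and columns $g_m$, and put $J=W^{1/2}Z\Sigma^{1/2}$. Then $S=J^\top J$. For Gaussian data we take $\Sigma$ diagonal. We use throughout that $g^\top Fg-\operatorname{tr}F$ and $g^\top Fg'$ are $O_\prec(\|F\|_F)$ when $g,g'$ are independent standard Gaussian vectors, independent of $F$.

### A.1 Deterministic results

**Proof of Lemma 1.** The profile condition and integration by parts give

$$
A(b)\ge\frac{-\log(1-b)}{C_0b},\qquad A'(b)\ge\int x\,\nu(dx)\ge\frac1{2C_0}.
$$

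So $b(\lambda)$ is well defined, and an upper bound on $A(b)$ or on $d$ keeps $b$ away from $1$. From $Bb'=d'$ and $\lambda d'=-(d+d_2)$,

$$
\Phi'=A-\frac{A'(bA+d_2)}B=\frac{A^2-A'd_2}{B}.
$$

Cauchy–Schwarz gives $AA''\ge2A'^2$, so $A'/A^2$ is nondecreasing. Thus $\varrho$ is nondecreasing in each of $d$ and $d_2$. Since $\lambda d$ and $\lambda^2d_2$ strictly decrease, so does $\lambda^2\varrho$. Also $\varrho$ runs from $\infty$ to $0$, so $\lambda^{\rm c}$ is unique and minimizes $\Phi$.

Assumption 1 gives $\ell_{k+1}\ge c$ and $d(2\ell_{k+1})\le C_0$. Hence $\Phi(\lambda^{\rm c})\le\Phi(2\ell_{k+1})\le C$, which bounds both $\lambda^{\rm c}$ and $A(b(\lambda^{\rm c}))$. It follows that $b\le1-c$, $d\le C$ and $d_2\le C$ on $[\lambda^{\rm c},\infty)$. The lower bounds follow from $d\ge\lambda^{-1}\tau\sum_{m>k}\ell_m$ and $d_2\ge d^2/(p\tau)$. ∎

**Proof of Proposition 1.** (i) For $b>0$ we have $1<A\le\sqrt B$. Equality forces $\nu$ to be a point mass, and the only such profile is $\delta_1$.

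(ii) The mean determines the increasing function $\phi$ with $B=\phi(A)$. The inverse function $b(A)$ satisfies $(\log b)'=1/(\phi(A)-A)$ and tends to $1$ as $A\to\infty$. So the mean determines $A$, whose Taylor coefficients are the moments of $\nu$.

(iii) Let $X\sim\nu$ have distribution function $F$, and let $Y$ be uniform. Given $b$, choose $b_1$ so that $X_1=(1-bX)^{-1}$ and $Y_1=(1-b_1Y)^{-1}$ have equal means. Since $F(x)\le x$, we have $b_1\ge b$. Since $F(x)/x$ is nondecreasing, $F_{X_1}-F_{Y_1}$ is nonpositive up to some $x_0$ and nonnegative afterwards. As in Ohlin's lemma,

$$
\mathbb EX_1^2-\mathbb EY_1^2=-2\int(x-x_0)(F_{X_1}-F_{Y_1})\,dx\le0 .
$$

At equal $A$, the uniform profile therefore has the larger $B$. At equal $B$ it has the smaller $A$, which is the claim.

For a log-concave kernel $K$ with maximum $1$, the continuum profile is the law of $K(s)$ when $s$ has density proportional to $K$. The length $h(y)$ of $\{K\ge e^{-y}\}$ is concave in $y$. On $(0,1)$ the profile has density proportional to $h'(-\log x)$, which is nondecreasing. A possible atom at $1$ preserves convexity. ∎

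### A.2 Four auxiliary lemmas

The first lemma uses the Gaussian comparison method of Chevet and Gordon (Gordon, 1985).

**Lemma A.1 (Operator inequality).** Let $k=0$, let the data be Gaussian, and let $\beta\in[c,1-c]$ be deterministic. Put $\lambda=\lambda^{\rm c}$, $d=d(\lambda)$ and

$$
Q_\beta=A(\beta)\Sigma+\frac d\beta(\lambda I-\Sigma).
$$

Then $\mathbb E\|JQ_\beta^{-1/2}\|\le1+C\sqrt\tau$ and $S\preceq(1+O_\prec(\sqrt\tau))Q_\beta$.

*Proof.* Take $\|v\|\le1$ and $u^\top Q_\beta u\le1$, and put $a=W^{1/2}v$ and $y=\Sigma^{1/2}u$. With independent standard Gaussian $\gamma,g,h$, compare

$$
X=a^\top Zy+\gamma\|a\|\|y\|,\qquad Y=\|y\|\,g^\top a+\|a\|\,h^\top y .
$$

The variances agree. At two indices, the covariance of $X$ exceeds that of $Y$ by

$$
(\|a\|\|a'\|-a^\top a')(\|y\|\|y'\|-y^\top y')\ge0 .
$$

The inequalities of Slepian and Jensen give $\mathbb E\|JQ_\beta^{-1/2}\|\le\mathbb E\sup Y$. Let

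$$
\hat A=\sum_i\frac{w_ig_i^2}{1-\beta w_i/\tau},\qquad\hat d=\tau\sum_m\frac{\ell_mh_m^2}{\lambda-\ell_m},\qquad s=\frac{\beta\|a\|^2}\tau .
$$

Cauchy–Schwarz gives $(g^\top a)^2\le\hat A(1-s)$ and $\|a\|^2(h^\top y)^2\le s\,\hat d\,u^\top(\lambda-\Sigma)u/\beta$. Applying it once more,

$$
Y^2\le\hat A\,u^\top\Sigma u+\frac{\hat d}\beta\,u^\top(\lambda-\Sigma)u\le\max\Bigl\{\frac{\hat A}{A(\beta)},\frac{\hat d}d\Bigr\}.
$$

Both ratios have mean one and variance $O(\tau)$, because $\sum_iw_i^2\le\tau$ and $\operatorname{Var}\hat d=2\tau d_2$. This proves the first claim. The second follows by Gaussian concentration, as the norm is $\sqrt\tau$-Lipschitz in $Z$. ∎

For $z>\|S\|$, define

$$
G(z)=(z-S)^{-1},\qquad H(z)=W^{1/2}(z-JJ^\top)^{-1}W^{1/2}.
$$

The next lemma is the usual self-consistent equation for separable covariance matrices. We prove it because $n/p$ may be unbounded here.

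**Lemma A.2 (Resolvent traces).** Let $k=0$, let the data be Gaussian, and fix $\delta>0$. Then $|\|S\|-\Phi(\lambda^{\rm c})|\le\delta$ w.o.p. Uniformly for $\Phi(\lambda^{\rm c})+\delta\le z\le1/\delta$,

$$
\operatorname{tr}H(z)=\frac1{\Phi^{-1}(z)}+O_\prec(\tau),\qquad\tau\operatorname{tr}\Sigma G(z)=b(\Phi^{-1}(z))+O_\prec(\tau).
$$

*Proof.* **Step 1 (concentration).** Let $z$ be any bounded deterministic number with $\|S\|\le z-c$ w.o.p. We have $\|dJ\|_F\le C\sqrt\tau\|dZ\|_F$ and $\|W\|_F+\tau\|\Sigma\|_F\le C\sqrt\tau$. So both traces are $C\tau$-Lipschitz in $Z$ on the convex set $\{\|J\|^2\le z-c\}$. Lipschitz extension and Gaussian concentration give deterministic $\bar h,\bar b\asymp1$ with

$$
\operatorname{tr}H=\bar h+O_\prec(\tau),\qquad\tau\operatorname{tr}\Sigma G=\bar b+O_\prec(\tau).
$$

**Step 2 (self-consistency).** Let $G^{(i)}$ omit row $i$ of $J$, and let $H^{(m)}$ omit column $m$. Schur's formula gives

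$$
z\operatorname{tr}H=\sum_i\frac{w_i}{1-w_ix_i^\top G^{(i)}x_i},\qquad z\operatorname{tr}\Sigma G=\sum_m\frac{\ell_m}{1-\ell_mg_m^\top H^{(m)}g_m}.
$$

The reciprocal of each denominator is $z$ times a diagonal resolvent entry, so all denominators lie in $[c,1]$. An omission changes $\operatorname{tr}H$ or $\tau\operatorname{tr}\Sigma G$ by $O(\tau)$. Therefore

$$
\tau x_i^\top G^{(i)}x_i=\bar b+\xi_i+O_\prec(\tau),\qquad g_m^\top H^{(m)}g_m=\bar h+\xi_m'+O_\prec(\tau).
$$

Here $\xi_i,\xi'_m$ are the centred quadratic forms, set to zero when the corresponding minor of $J$ has squared norm above $z-c$. They have mean zero and bounded variance, and are $O_\prec(\sqrt\tau)$. Taking $w_i=\tau$ and $m=1$ shows that $\bar b\le1-c$ and $\ell_1\bar h\le1-c$.

Expand the two sums to first order in $\xi_i$ and $\xi'_m$. The remainders are $O_\prec(\tau)$ and the linear terms have mean zero. Taking expectations, and writing $\bar\lambda=1/\bar h\in[\ell_1+c,C]$, we get

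$$
z=\bar\lambda A(\bar b)+O_\prec(\tau),\qquad z\bar b=\bar\lambda d(\bar\lambda)+O_\prec(\tau).
$$

Since $(bA)'\ge1$, this yields

$$
\bar b=b(\bar\lambda)+O_\prec(\tau),\qquad z=\Phi(\bar\lambda)+O_\prec(\tau). \tag{6}
$$

**Step 3 (the edge).** The norm $\|S\|$ concentrates at $(\mathbb E\|J\|)^2$. For $\beta=b(\lambda^{\rm c})$ we have $Q_\beta=\Phi(\lambda^{\rm c})I$, so Lemma A.1 gives the upper bound. For the lower bound, apply (6) with $z=(\mathbb E\|J\|)^2+\eta$, for any fixed $\eta>0$, and use $\Phi\ge\Phi(\lambda^{\rm c})$.

**Step 4 (the branch).** Apply (6) at $z$ and at $z-\delta/2$, obtaining $\bar\lambda$ and $\bar\lambda_1$. As $\operatorname{tr}H$ decreases in $z$, we have $\bar\lambda_1\le\bar\lambda+o(1)$. Yet $\Phi(\bar\lambda)-\Phi(\bar\lambda_1)\to\delta/2$. The map $\Phi$ is Lipschitz on $[\ell_1+c,C]$ and decreases below $\lambda^{\rm c}$, so $\bar\lambda\ge\lambda^{\rm c}+c$. There $\Phi'\ge c$, and (6) can be inverted. A polynomial net gives uniformity in $z$. ∎

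**Lemma A.3 (Universality).** Under Assumptions 1 and 2, let $R$ be a deterministic $p\times p$ matrix with $\|R\|\le C$, and let $Z^{\rm g}$ be standard Gaussian. Then

$$
\|W^{1/2}ZR\|=\mathbb E\|W^{1/2}Z^{\rm g}R\|+o_{\mathbb P}(1).
$$

*Proof.* We use the edge universality bound of Brailovskaya and van Handel (2024, Section 2.2.1). Let $X$ be a sum of independent centred self-adjoint $D\times D$ matrices, each of norm at most $\rho$, and let $X^{\rm g}$ be Gaussian with the same covariance. Put $\sigma^2=\|\mathbb EX^2\|$ and $\sigma_*^2=\sup_{\|v\|=\|w\|=1}\mathbb E|\langle v,Xw\rangle|^2$. With probability at least $1-De^{-t}$,

$$
\bigl|\|X\|-\mathbb E\|X^{\rm g}\|\bigr|\le C\bigl(\sigma_*t^{1/2}+\rho^{1/3}\sigma^{2/3}t^{2/3}+\rho t\bigr).
$$

Put $\xi_{im}=\sqrt{w_i}z_{im}$, and let $\xi_{im}^>$ be the centred version of $\xi_{im}1\{|\xi_{im}|>\tau^\gamma\}$. For small $\gamma>0$,

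$$
\sum_{i,m}\mathbb E(\xi_{im}^>)^2\le C\tau^{\epsilon_0/2-\gamma(2+\epsilon_0)}\to0 .
$$

Subtracting $\xi^>$ thus changes the matrix by $o_{\mathbb P}(1)$ in Frobenius norm. It changes each standard deviation by at most $\|\xi_{im}^>\|_{L^2}$, so the expected Gaussian norm changes by $o(1)$. The self-adjoint dilation of the remaining sum has $\sigma\le C$, $\sigma_*\le C\sqrt\tau$, $\rho\le C\tau^\gamma$ and $D=n+p$. Take $t=\log^2p$. ∎

From here on, $G$ and $H$ are built from the last $p-k$ coordinates, to which Lemma A.2 applies. The next lemma follows the standard finite-rank reduction (Paul, 2007; Bai and Yao, 2008).

**Lemma A.4 (Outlier expansion).** Under Assumptions 1 and 3, for $j\le k$ put

$$
\Xi_j=g_j^\top H(\Phi(\ell_j))g_j-\operatorname{tr}H(\Phi(\ell_j)).
$$

Then $\Xi_j=O_\prec(\sqrt\tau)$, $\mu_j-\mu_{j+1}\ge c$ w.o.p., and

$$
\Phi^{-1}(\mu_j)=\ell_j+\ell_j^2\,\Xi_j+O_\prec(\tau). \tag{7}
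$$

*Proof.* Split $J=[J_1,J_0]$ after column $k$. For $z>\|J_0\|^2$, let

$$
E(z)=J_1^\top(z-J_0J_0^\top)^{-1}J_1=\bigl(\sqrt{\ell_i\ell_j}\,g_i^\top H(z)g_j\bigr)_{i,j\le k},
$$

with $j$th eigenvalue $e_j(z)$. By Sylvester's law of inertia, $\mu_j-z$ has the sign of $e_j(z)-1$.

Near $\Phi(\ell_j)$, the matrix $H$ and its derivatives have Frobenius norm $O(\sqrt\tau)$. So the centred forms and their $z$-derivatives are $O_\prec(\sqrt\tau)$, uniformly in $z$ by a net argument. The spikes are separated, so first-order perturbation and Lemma A.2 give

$$
e_j(z)=\frac{\ell_j}{\Phi^{-1}(z)}+\ell_j\Xi_j+O_\prec\bigl(\tau+\sqrt\tau\,|z-\Phi(\ell_j)|\bigr).
$$

This yields $\mu_j=\Phi(\ell_j)+O_\prec(\sqrt\tau)$, and then (7). Interlacing gives $\mu_{k+1}\le\|J_0\|^2$, and the gaps follow. ∎

### A.3 Proof of Theorem 1

Step 1 reads an eigenvector statistic from perturbed norm bounds, a device also used by Bandeira et al. (2024).

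**Step 1 (the case $k=0$).** Write $\lambda=\lambda^{\rm c}$, $b=b(\lambda)$ and $y=u^\top\Sigma u$. Lemmas A.1–A.3 give $u^\top Su=\Phi(\lambda)+o_{\mathbb P}(1)$. For $\beta=b\pm\eta$ with $\eta$ small and fixed, they also give

$$
u^\top Su\le F(\beta)+o_{\mathbb P}(1),\qquad F(\beta)=yA(\beta)+\frac{d(\lambda)}\beta(\lambda-y).
$$

Since $d(\lambda)=bA(b)$,

$$
F(b)=\Phi(\lambda),\qquad F'(b)=\frac{yB(b)-\Phi(\lambda)}b,\qquad|F''|\le C\ \text{ near }b .
$$

Using both signs gives $|F'(b)|\le C\eta+o_{\mathbb P}(1)/\eta$. As $\eta$ is arbitrary, $y=\chi(\lambda)+o_{\mathbb P}(1)$.

**Step 2 (general $k$).** Mark with tildes the quantities defined from the whole spectrum, to which Step 1 applies. We have $\tilde\lambda^{\rm c}>\ell_1$ and $\tilde\varrho\ge\varrho$, so $\tilde\lambda^{\rm c}\ge\ell_*$.

At $\lambda=\ell_*+\eta$ with $\eta\le1$, both $d$ and $d_2$ lie at least $c\eta$ below their values at $\lambda^{\rm c}$, because $\lambda d$ and $\lambda^2d_2$ decrease. The spikes add at most $C\tau/\eta^2$ to either. For $\eta$ a large multiple of $\tau^{1/3}$, it follows that $\tilde\varrho(\lambda)\le1$. Hence $\tilde\lambda^{\rm c}=\ell_*+O(\tau^{1/3})$.

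At $\tilde\lambda^{\rm c}$, Cauchy–Schwarz gives $0\le\tilde d-d\le(k\tau\tilde d_2)^{1/2}\to0$. Also $|d'|\le C$ on $[\lambda^{\rm c},\infty)$. So $\tilde b(\tilde\lambda^{\rm c})=b(\ell_*)+o(1)$, which gives the two stated limits. Since $B'\ge c$, the means are uniformly Lipschitz near these limits, and (2) completes (i).

**Step 3 (the other spikes).** The first $k$ coordinates of $u_j$ form a fixed vector of

$$
E(\mu_j)=\operatorname{diag}(\ell_1,\dots,\ell_k)/\ell_j+o_{\mathbb P}(1).
$$

So the first $j-1$ coordinates of $u_j$ are $o_{\mathbb P}(1)$. Delete those coordinates from the data. By (i), the remaining matrix has norm $\Phi(\ell_j)+o_{\mathbb P}(1)$. The truncated and renormalized $u_j$ is therefore a near-maximizer, and (i) applies to it. ∎

## Appendix B. Proofs for Section 4.2

Fix a node and $j\le k$, and suppress them where possible. Put $q=1-\alpha$, and let $\mathcal F_t$ be generated by the data up to time $t$.

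For $t\ge0$, the weights of $S_t$ sum to $1-O(e^{-\log^2p})$, and normalizing them affects no bound below. Their profile has a distribution function within $O(\alpha)$ of the uniform one. For bounded $\lambda\ge\lambda^{\rm c}+c$, the two profiles therefore give values of $b$, $\Phi$ and $\varrho$ that agree to $O(\alpha)$. Lemmas A.2 and A.4 thus hold with the uniform-profile maps, simultaneously for $0\le t\le p^2$.

Write $W_t$, $H_t=H_t(\Phi(\ell_j))$ and $\Xi_t$ for the objects at time $t$, padded with zeros to a common index set. We set $H_t=0$ on the negligible event that the noise matrix at time $t$ has norm above $\Phi(\ell_k)-c$. Then $0\preceq H_t\preceq CW_t$ always.

We use one consequence of Burkholder's inequality. Suppose martingale differences have conditional $L^s$ norms $O_\prec(\sqrt\alpha)$ for every fixed $s$. After stopping when these bounds fail, their average over $T\ge1/\alpha$ steps is

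$$
O_\prec(\sqrt{\alpha/T})=O_\prec(\alpha). \tag{8}
$$

### B.1 Two preliminary lemmas

**Lemma B.1 (One iteration suffices).** Let $r_t^\circ=(u_{t-1,j}^\top x_t)^2$, with the exact eigenvector. Then $\hat\mu_t=\mu_{t-1}+O_\prec(\alpha)$ and $\bar r=T^{-1}\sum_tr_t^\circ+O_\prec(\alpha)$.

*Proof.* Let $\Pi_t$ and $\hat\Pi_t$ project on the first $j$ exact and tracked directions.

**Step 1 (norm bound).** The Davis–Kahan theorem gives

$$
\|\Pi_t-\Pi_{t-1}\|\le C\alpha\|x_t\|\,\|\Pi_{t-1}x_t\|=O_\prec(\sqrt\alpha).
$$

Multiplication by $S_t$ contracts the tangent of the largest angle to the range of $\Pi_t$ by the factor $\mu_{t,j+1}/\mu_{t,j}\le1-c$. Since $\hat\Pi_0=\Pi_0$, induction gives $\|\hat\Pi_t-\Pi_t\|=O_\prec(\sqrt\alpha)$.

**Step 2 (directional bound).** Put $h=\lceil\log^2p\rceil$ and $s=\max(0,t-h)$. Let $U$ hold the top $j$ eigenvectors of $S_s$, and put $\Lambda=U^\top S_sU$ and $S^\perp=(I-\Pi_s)S_s$.

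For $s\le s'\le t$, the matrix $S_{s'}$ is a multiple of $S_s+\Delta$, where $\Delta=\sum_{s<i\le s'}c_ix_ix_i^\top$ and $0\le c_i\le2\alpha$. By Step 1, the exact and tracked subspaces at these times are ranges of matrices $U+Y$ with $U^\top Y=0$ and $\|Y\|=O_\prec(\sqrt\alpha)$. Multiplication by $S_{s'}$ sends $Y$ to

$$
Y^+=\bigl(S^\perp Y+(I-\Pi_s)\Delta(U+Y)\bigr)\bigl(\Lambda+U^\top\Delta(U+Y)\bigr)^{-1}.
$$

For $i>s$ we have $\|x_i^\top(U+Y)\|=O_\prec(1)$, because $x_i$ is independent of $U$ and $\|x_i\|\|Y\|=O_\prec(1)$.

Let $y$ be a bounded $\mathcal F_s$-measurable vector, and put $y_m=(S^\perp/\mu_{s,j+1})^my$. Independence gives $y_m^\top(I-\Pi_s)x_i=O_\prec(1)$, so

$$
\|y_m^\top Y^+\|\le(1-c)\|y_{m+1}^\top Y\|+O_\prec(\alpha),\qquad 0\le m\le h .
$$

The tracked subspace at time $t$ results from $h$ such steps, or from fewer steps started at $Y=0$. The exact subspace is fixed by $S_t$, so the inequality can be iterated $h$ times for it too. In both cases $\|y^\top Y\|=O_\prec(\alpha)$.

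Take for $y$ the columns of $\Sigma U$. Both $\operatorname{tr}\Sigma\hat\Pi_t$ and $\operatorname{tr}\Sigma\Pi_t$ then equal

$$
\operatorname{tr}U^\top\Sigma U+2\operatorname{tr}U^\top\Sigma Y+O(\|Y\|^2)=\operatorname{tr}U^\top\Sigma U+O_\prec(\alpha).
$$

**Step 3 (the statistics).** Subtract the results for $j$ and $j-1$. The matrix $F_t=\hat u_{t,j}\hat u_{t,j}^\top-u_{t,j}u_{t,j}^\top$ has $\|F_t\|_F=O_\prec(\sqrt\alpha)$ and $\operatorname{tr}\Sigma F_t=O_\prec(\alpha)$. The Rayleigh quotient is stationary at an eigenvector, so

$$
\hat\mu_t=q\,\hat u_{t-1}^\top S_{t-1}\hat u_{t-1}+\alpha r_t=\mu_{t-1}+O_\prec(\alpha).
$$

Finally, $r_t-r_t^\circ=x_t^\top F_{t-1}x_t$ has conditional mean $O_\prec(\alpha)$, and (8) applies to its centred part. ∎

**Lemma B.2 (Two-time covariance).** Uniformly in $t,t'$, with $\kappa=\kappa(\alpha(t-t'))$,

$$
\operatorname{tr}H_tH_{t'}=\frac\alpha{\ell_j^2}\,\frac{\kappa}{1-d_2\kappa}+O_\prec(\alpha^{3/2}),\qquad0\le\operatorname{tr}H_tH_{t'}\le C\alpha q^{|t-t'|}.
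$$

*Proof.* The second claim follows from $0\preceq H_t\preceq CW_t$. For the first, primes denote time $t'$.

**Step 1 (an exact identity).** Put $z=\Phi(\ell_j)$, $b=b(\ell_j)$, and $\tilde\ell_m=\ell_m/(1-\ell_m/\ell_j)$ for $m>k$. Then

$$
\zeta:=\sum_{m>k}\tilde\ell_m=\frac{zb}\alpha,\qquad\sum_{m>k}\tilde\ell_m^2=\frac{\ell_j^2d_2}\alpha .
$$

Let $D=(z-\zeta W)^{-1}W$ and $\Omega=\sum_{m>k}\ell_mg_mg_m^\top$. From $zH=W+W\Omega H$ we get $H=D+D(\Omega-\zeta)H$. For any matrix $F$, therefore,

$$
\operatorname{tr}HF=\operatorname{tr}DF+\sum_{m>k}\ell_mg_m^\top HFDg_m-\zeta\operatorname{tr}HFD. \tag{9}
$$

**Step 2 (removing one coordinate).** Lemma A.2 gives $g_m^\top H^{(m)}g_m=1/\ell_j+O_\prec(\sqrt\alpha)$. By the Sherman–Morrison formula,

$$
\ell_mg_m^\top H=\gamma_mg_m^\top H^{(m)},\qquad H'=H'^{(m)}+\gamma'_mH'^{(m)}g_mg_m^\top H'^{(m)},
$$

where $\gamma_m$ and $\gamma_m'$ equal $\tilde\ell_m+O_\prec(\sqrt\alpha)$.

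All the matrices $H,H',D,D'$ and their minors are positive semidefinite, with norm $O(\alpha)$ and trace $O(1)$. A product of $i$ of them has trace $O(\alpha^{i-1})$ and Frobenius norm $O(\alpha^{i-1/2})$. Restoring coordinate $m$ changes its trace by $O(\alpha^i)$. Hence

$$
\ell_mg_m^\top HD'Dg_m=\tilde\ell_m\operatorname{tr}HD'D+O_\prec(\alpha^{5/2}),
$$

$$
\ell_mg_m^\top HH'Dg_m=\tilde\ell_m\operatorname{tr}HH'D+\tilde\ell_m^2\operatorname{tr}(HH')\operatorname{tr}(H'D)+O_\prec(\alpha^{5/2}).
$$

Insert these in (9), recalling that $p\asymp1/\alpha$. The first, with the two times exchanged, gives $\operatorname{tr}H'D=\operatorname{tr}D'D+O_\prec(\alpha^{3/2})$. The second gives

$$
\operatorname{tr}HH'=\operatorname{tr}(H'D)\Bigl(1+\frac{\ell_j^2d_2}\alpha\operatorname{tr}HH'\Bigr)+O_\prec(\alpha^{3/2}).
$$

**Step 3 (solving).** The entry of $D$ for an observation of age $i$ is

$$
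\frac\alpha{\ell_j}\cdot\frac{bq^i}{d(1-bq^i)}.
$$

A Riemann sum gives $\operatorname{tr}DD'=\alpha\kappa/\ell_j^2+O(\alpha^2)$. Since $d_2\kappa\le d_2\kappa(0)=\varrho\le1-c$, the linear equation of Step 2 can be solved with the stated error. ∎

### B.2 Proofs of the main results

**Proof of Theorem 2.**

**Step 1 (one update).** For $z$ in a small fixed neighbourhood of $\Phi(\ell_j)$, put

$$
R(z)=\sum_{i\ne j}\frac{u_{t-1,i}u_{t-1,i}^\top}{z-q\mu_{t-1,i}},\qquad\beta_t(z)=\alpha x_t^\top R(z)x_t,\qquad\mathsf b(z)=b(\Phi^{-1}(z)).
$$

By Lemma A.4, $\|R(z)\|\le C$ and $|\beta_t'(z)|\le C$ w.o.p. The characteristic equation of $S_t=qS_{t-1}+\alpha x_tx_t^\top$ gives the exact identity

$$
(\mu_t-q\mu_{t-1})\bigl(1-\beta_t(\mu_t)\bigr)=\alpha r_t^\circ. \tag{10}
$$

Replacing $q$ by $1$ changes $R(z)$ by $O(\alpha)$ in norm. By Schur's formula, the result differs from the noise resolvent $0\oplus G_{t-1}(z)$ by a bounded matrix of rank at most $k+1$. Lemma A.2 then gives $\alpha\operatorname{tr}\Sigma R(z)=\mathsf b(z)+O_\prec(\alpha)$, uniformly in $z$.

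Put $\xi_t=\beta_t(\mu_{t-1})-\alpha\operatorname{tr}\Sigma R(\mu_{t-1})$, which is $O_\prec(\sqrt\alpha)$. Both $\mu_t$ and $\mu_{t-1}$ are $\Phi(\ell_j)+O_\prec(\sqrt\alpha)$, so $\beta_t(\mu_t)\le1-c$ w.o.p. Now (10) improves the increment to $\mu_t-\mu_{t-1}=O_\prec(\alpha)$, whence

$$
\beta_t(\mu_t)=\mathsf b(\mu_{t-1})+\xi_t+O_\prec(\alpha).
$$

**Step 2 (telescoping).** Multiply (10) by $(1-\mathsf b(\mu_{t-1}))/\{\alpha(1-\beta_t(\mu_t))\}$. Let $P$ be a primitive of $1-\mathsf b$. For the uniform profile, $z(1-\mathsf b(z))=\chi(\Phi^{-1}(z))$. We obtain

$$
r_t^\circ+\frac{r_t^\circ\xi_t}{1-b(\ell_j)}=\chi(\Phi^{-1}(\mu_{t-1}))+\frac{P(\mu_t)-P(\mu_{t-1})}\alpha+O_\prec(\alpha).
$$

With $u=u_{t-1,j}$, the Gaussian fourth-moment formula gives

$$
\mathbb E[r_t^\circ\xi_t\mid\mathcal F_{t-1}]=2\alpha\,u^\top\Sigma R(\mu_{t-1})\Sigma u=O_\prec(\alpha).
$$

By (8), the time average of $r_t^\circ\xi_t$ is $O_\prec(\alpha)$. Average over $t$, so that the $P$ terms telescope. Then expand $\chi\circ\Phi^{-1}$ and $P$ to first order at $\Phi(\ell_j)$. The remainders are $O_\prec(\alpha+1/T)$. Lemma B.1 now gives (4). ∎

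**Proof of Theorem 3.**

**Step 1 (linear representation).** By (7) and Lemma B.1,

$$
\Phi^{-1}(\bar\mu)=\ell_j+\frac{\ell_j^2}T\sum_{t=0}^{T-1}\Xi_t+O_\prec(\alpha).
$$

By (2), $\mathsf L(\bar\mu,\chi(\Phi^{-1}(\bar\mu)))=\Phi^{-1}(\bar\mu)$. Expanding $\mathsf L$ in its second argument and using (4) and (7),

$$
\hat\ell_j-\ell_j=\frac{\ell_j^2}T\sum_{t=0}^{T-1}\Xi_t+\gamma\,\frac{\Xi_T-\Xi_0}{\alpha T}+O_\prec(\alpha), \tag{11}
$$

where $\gamma$ is bounded and deterministic. Since $\chi'=\Phi'(1-b)-\Phi b'\ge c$, both oracle inversions satisfy (11) with other bounded values of $\gamma$.

**Step 2 (negligible terms).** We have $V_{a,j}\asymp1$, so $\mathsf v_j^2\ge c/\sum_aT_a\ge cp^{-2+\epsilon}$. The aggregated remainder in (11) is therefore $o_{\mathbb P}(\mathsf v_j)$. The boundary terms are centred and independent across nodes, and $\mathbb E\Xi_t^2\le C\alpha$. Their weighted sum has variance at most

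$$
C\sum_a\frac{\omega_{a,j}^2}{\alpha_aT_a^2}=o(\mathsf v_j^2).
$$

This proves the equivalence with the oracle inversions.

**Step 3 (the main term).** Condition on the noise coordinates at all nodes. At one node, the main term is the centred quadratic form of $\ell_j^2\bar H$ in $g_j$, where $\bar H=T^{-1}\sum_{t<T}H_t$.

Use the expansion in Lemma B.2 for lags up to $\alpha^{-1}\log^2p$, and its exponential bound for larger lags. Then $T$ times the conditional variance is

$$
\frac{2\ell_j^4}T\sum_{t,t'}\operatorname{tr}H_tH_{t'}=V+O\Bigl(\frac1{\alpha T}\Bigr)+O_\prec(\sqrt\alpha).
$$

Each observation receives total weight at most one over time, so $\|\bar H\|\le C/T$. The aggregated form thus has conditional variance $\mathsf v_j^2(1+o_{\mathbb P}(1))$ and operator norm at most $C\max_a\omega_{a,j}/T_a=o(\mathsf v_j)$. After diagonalization, Lyapunov's theorem gives conditional asymptotic normality. Different spikes use independent vectors $g_j$, which gives the joint limit. ∎

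**Proof of Proposition 2.** The lower bound follows from $\int\kappa=1$.

Since $f(s)=d^{-1}\sum_{i\ge1}b^ie^{-is}$, the function $\kappa$ is a positive mixture of exponentials on $[0,\infty)$, and hence log-convex there. So $\kappa(s+y)\kappa(0)\ge\kappa(s)\kappa(y)$. Integrating in $y$ gives $K(s):=2\int_s^\infty\kappa\ge\kappa(s)/\kappa(0)$. Therefore

$$
\frac V{2\ell^2}\le\int_0^\infty\frac{-K'(s)}{1-\varrho K(s)}\,ds=\frac1\varrho\log\frac1{1-\varrho}.
$$

Next, $\kappa$ strictly decreases on $[0,\infty)$, and $\kappa'(0+)=\int_0^\infty ff'=-f(0)^2/2$. As $\varrho\uparrow1$, the integral in (5) is dominated by a neighbourhood of zero, and is asymptotic to

$$
\frac{2\kappa(0)^2}{|\kappa'(0+)|}\log\frac1{1-\varrho}.
$$

Substituting $f(0)=(e^d-1)/d$ gives the stated constant. ∎

**Proof of Corollary 1.** Conditionally on the noise, joint fourth cumulants of the $\Xi_t$ are linear combinations of traces of four $H$ factors. They are therefore $O(\alpha^3)$, and

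$$
\operatorname{Cov}(\Xi_t^2,\Xi_{t'}^2)=8(\operatorname{tr}H_tH_{t'})^2+O(\alpha^3).
$$

By Lemma B.2, $(\alpha T)^{-1}\sum_t\Xi_t^2$ has conditional variance $O(1/(\alpha T)+\alpha)$ and conditional mean

$$
\frac{2\kappa(0)}{\ell_j^2(1-\varrho)}+O_\prec(\sqrt\alpha).
$$

It is a Gaussian polynomial of degree four, so by hypercontractivity it lies within $p^{-c}$ of this value w.o.p. Also $T^{-1}\sum_t\Xi_t=O_\prec(T^{-1/2})$. Using (7), Lemma B.1 and $\ell_j\Phi'=\chi A(1-\varrho)$, we get w.o.p.

$$
\frac{\hat s^2}\alpha=\frac{2\ell_j^2\Phi'^2\kappa(0)}{1-\varrho}+O(p^{-c})=2\chi^2(1-\varrho)\,\frac{e^d-1-d}{(1-e^{-d})^2}+O(p^{-c}).
$$

Moreover $(\bar\mu,\bar r)=(\Phi,\chi)+O_\prec(\sqrt\alpha)$, and $\log(\Phi/\chi)=d$ by (3). So $(\hat\ell,\hat d,\hat\varrho)$ is consistent, uniformly over nodes. The function (5) is uniformly continuous on the relevant compact set, which proves the first claim. For bounded $L$, the estimated weights have ratios to their deterministic counterparts that tend to one, and Slutsky's theorem applies. ∎
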